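# A Universal Prior for Causal Foundation Models on Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal foundation model for time series is trained to reproduce the Bayesian interventional forecast of a synthetic prior. The existing guarantee for this forecast requires the data to resemble the prior: they must form a recurrent Markov chain in its Kullback–Leibler support. We show that one prior suffices for all stationary systems. For any graph of instantaneous effects and hidden confounders, we construct an explicit prior over stable, finite-lag temporal structural causal models. Its conditional interventional distribution converges to the true one, in total variation and in probability, for every stationary system on that graph with positive conditional densities and for every effect that the graph identifies. We need no Markov property, ergodicity, mixing, smoothness, moment or support condition. Adding an arbitrarily small share of this prior to a conventional regular prior makes the mixture universal. The complexity penalty in the construction has a threshold: every exponent above one works, and every exponent below one can fail.

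## 1. Introduction

Interventional forecasting asks how a system will respond if a treatment is set now, given one observed trajectory. Causal foundation models answer this question with a Prior-Data Fitted Network (PFN; Müller et al., 2022). The network is trained once on systems simulated from a prior, and its training target is the Bayesian forecast under that prior. It is then applied to real series, none of which came from the simulator.

Thumm et al. (2026) developed this approach for time series and proved that the target converges in probability, up to observational equivalence. Their theorem holds the recent history fixed. It assumes that the observations form a positive Harris recurrent Markov chain in the Kullback–Leibler (KL) support of the prior, that exponentially consistent tests exist, and that the effect is continuous in the observational law. These are real restrictions. An autoregressive hidden confounder, as in their front-door example, generally destroys the Markov property. They leave open how to design priors that remain reliable on other data. This leads to our question: *Can a single prior over stable synthetic systems give asymptotically correct causal forecasts for every stationary system?*

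Large support is not enough. For finite alphabets, Bayesian mixtures of Markov chains predict every stationary process well *on average over time* (Ryabko, 1988). An intervention takes place at one time, and we show that a prior can have very large support and still be wrong at infinitely many predetermined times. Forecasters that converge without time averaging exist (Ornstein, 1978; Morvai et al., 1997), but they are not constructed as posteriors of a stationary prior. To our knowledge, no stationary prior with this property was known even for forecasting a binary series.

We answer the question affirmatively, for discrete and real variables and any pattern of hidden confounding that leaves the effect identifiable. Appendix A discusses related work, and Appendix B contains all proofs.

## 2. Methodology: One Prior for All Stationary Systems

**Temporal causal structures.** We observe $\mathcal D=\mathcal D_0^{T-1}=(z_0,\dots,z_{T-1})$, where each $z_t$ has $N$ coordinates. A coordinate is either real or takes finitely many (at least two) values. We map real coordinates to $(0,1)$ by the logistic function and let $\nu$ be the product of the uniform distributions. Densities are taken with respect to $\nu$, and $\|\cdot\|$ is the norm of $L^1(\nu)$.

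Fix a directed acyclic graph $G$ for one time slice, with $N$ observed nodes and $H$ hidden root nodes. A structural causal model (SCM) $S$ on $G$ consists of independent hidden variables $u_1,\dots,u_H$ with arbitrary laws, and a conditional density $p_i$ for each observed node given its parents. Its observational density is
$$p_S(z)=\mathbb E_u\prod_{i=1}^N p_i\big(z_i\mid z_{\mathrm{pa}(i)},u_{\mathrm{pa}(i)}\big).$$

A *stationary temporal SCM* (TSCM) $\psi$ on $G$ is a stationary process $(z_t)_{t\in\mathbb Z}$ together with a measurable, time-invariant rule that assigns an SCM $S_t$ on $G$ to each past $z_{<t}$. We require $g_t:=p_{S_t}$ to be the conditional density of $z_t$ given $z_{<t}$. We call $\psi$ *positive* if, almost surely, $g_t>0$ holds $\nu$-almost everywhere.

The dependence on the past is unrestricted. For example, the definition covers stationary solutions of
$$z_{i,t}=f_i\big(z_{<t},\,z_{\mathrm{pa}(i),t},\,u_{\mathrm{pa}(i),\le t}\big)+\epsilon_{i,t},$$
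where the $f_i$ are measurable and the fresh, independent noises have densities. A hidden process may be autoregressive, periodic, chaotic or long-range dependent. Given the observed past, its history acts as a hidden root of the current slice. Hidden processes that are dependent given the observed past must be drawn as one node of $G$.

**Interventional distributions.** Let the treatment $a$ and the outcome $y$ be disjoint sets of observed coordinates. Write $e_S(a,y)$ for the density of $y$ under $do(a)$ in $S$. We call the effect *identifiable* if do-calculus expresses it through the observational law on $G$. The conditional interventional distributions (CIDs) of a TSCM $\psi$ and of a prior $\Pi$ are
$$p(y_T\mid do(a_T),\mathcal D,\psi)=\mathbb E_\psi\big[e_{S_T}(a_T,y_T)\mid\mathcal D\big],$$
$$p_\Pi(y_T\mid do(a_T),\mathcal D)=\int p(y_T\mid do(a_T),\mathcal D,\psi)\,\Pi(d\psi\mid\mathcal D).$$
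The second is the training target of a PFN. We compare CIDs in $\|\cdot\|$ as functions of $(a_T,y_T)$. For a finite treatment this controls the total variation distance at each treatment value. For a real treatment it controls the average over treatment values.

### 2.1. Implementing a Universal Prior

At *level* $k\ge1$, let $K_k=2^k$ and divide each real coordinate into $2^{K_k}$ equal intervals. This divides a slice into $m_k$ cells. The *context* $c_k(t)$ is the list of cells that contain $z_{t-K_k},\dots,z_{t-1}$. The number of contexts is
$$s_k=m_k^{K_k},\qquad\text{so that}\qquad s_{k+1}\ge s_k^2 .$$

A *level-$k$ SCM* is a discrete Bayesian network on $G$ whose hidden nodes have $m_k$ states. A real node chooses one of its intervals and is uniform within it. Let $\Lambda_k$ be the law under which all rows of all probability tables are independent and flat Dirichlet.

Fix $\gamma>1$. The prior $\Pi^\star$ is sampled in three steps.

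1. Draw a level $k$ with probability $w_k\propto\exp(-s_k^\gamma)$.
2. For each of the $s_k$ contexts, draw an independent SCM from $\Lambda_k$.
3. Generate $z_t$ from the SCM attached to $c_k(t)$, starting in stationarity. Interventions act on that SCM.

Almost every sampled system has finite lag and a transition density bounded above and away from zero. It is therefore uniformly ergodic. The prior depends on neither the trajectory length nor the causal query.

## 3. Universal Convergence of the Interventional Distribution

**Theorem 3.1.** *Let the data come from any stationary TSCM $\psi_0$ on $G$. The following limits hold in $P_{\psi_0}$-probability as $T\to\infty$.*

*(a) The posterior concentrates on the true observational forecast:*
$$\int\big\|p(z_T\mid\mathcal D,\psi)-p(z_T\mid\mathcal D,\psi_0)\big\|\;\Pi^\star(d\psi\mid\mathcal D)\longrightarrow0 .$$

*(b) If $\psi_0$ is positive, then for every identifiable effect,*
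$$\big\|p_{\Pi^\star}(y_T\mid do(a_T),\mathcal D)-p(y_T\mid do(a_T),\mathcal D,\psi_0)\big\|\longrightarrow0 .$$

We call a prior *universal* if it satisfies (b) for every positive stationary $\psi_0$ on $G$. The forecasts in the theorem are evaluated at the history that actually occurred, and there is no averaging over $T$.

For ordinary forecasting, even densities are unnecessary.

**Theorem 3.2.** *Let $G$ be complete, with no hidden nodes. For every stationary process and every bounded continuous $f$,*
$$\mathbb E_{\Pi^\star}[f(z_T)\mid\mathcal D]-\mathbb E[f(z_T)\mid\mathcal D]\longrightarrow0\quad\text{in probability}.$$

The form of these statements is dictated by known impossibility results. No forecaster converges almost surely for all stationary ergodic binary processes (Bailey, 1976; Ryabko, 1988). No rate holds for all densities, even with independent data (Devroye, 1983). Identifiability cannot be dropped, by the completeness of do-calculus (Huang and Valtorta, 2006; Shpitser and Pearl, 2006).

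The proof has two main obstacles. First, the posterior selects a level from the same data that determine the current context. Without mixing, it might select a level exactly when that level is misleading. We show that every plausible forecast nearly maximizes the likelihood of the current context at one of *boundedly many deterministic* levels. Second, hidden-variable models are not convex, and a few atypical observations can dominate an unbounded log-likelihood. We prove that maximum likelihood over the SCMs on a graph is nevertheless robust in total variation, uniformly in the resolution.

## 4. Case Studies and Prior Design

### 4.1. Back-Door, Front-Door and Sustained Interventions

In the **back-door** case, take the complete graph ordered as covariates, treatment, outcome. Theorem 3.1 then covers every positive stationary system whose treatment is unconfounded given the covariates and the past.

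In the **front-door** case, take $a\to m\to y$ with a hidden node pointing into $a$ and $y$. The confounding process can have arbitrary dimension and memory.

For **sustained interventions**, group $h$ consecutive steps into one slice, discarding fewer than $h$ initial observations. The grouped process is stationary, so Theorem 3.1 applies with the prior for the grouped graph and the treatment $(a_T,\dots,a_{T+h-1})$. For example, the sustained front-door effect is identifiable when the confounder evolves autonomously and the treatment reaches the outcome only through the mediator, at all lags.

### 4.2. Joint Training with an Existing Prior

A hand-designed prior need not be abandoned. Call a prior $\Pi_0$ over positive stationary TSCMs on $G$ *tame* if for every $\eta>0$ there is a level $k$ with the following property. For each $\psi$ that $\Pi_0$ can sample, there are densities $q_c$ of level-$k$ SCMs such that
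$$g_t^\psi\le e^\eta\,q_{c_k(t)}\qquad\text{for every past.}$$

**Theorem 4.1.** *If $\Pi_0$ is tame, then $(1-\varepsilon)\Pi_0+\varepsilon\Pi^\star$ is universal for every $\varepsilon\in(0,1)$.*

Tameness holds when lags are bounded, hidden variables are redrawn at each step, and the mechanism densities are uniformly equicontinuous in their observed arguments. To see this, take suprema over cells, renormalize, and apply Lemma B.1(i). An example is given by tanh mechanisms with bounded weights, clipped inputs and Gaussian noise of fixed variance.

The mixture is at least $(1-\varepsilon)\Pi_0$. By the chain rule for KL divergence, its expected interventional log-loss on data from $\Pi_0$ therefore exceeds the optimum by at most $-\log(1-\varepsilon)$, at every $T$.

### 4.3. Ablations

**Weaker penalties.** The exponent $\gamma$ has a threshold at one.

**Proposition 4.2.** *Let $G$ be $a\to y$, with $a$ binary and $y$ real. Replace the weights of $\Pi^\star$ by any weights satisfying $w_k\ge\exp(-s_k^\gamma)$ for some $\gamma\in(0,1)$ and all large $k$. The resulting prior is not universal.*

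In particular, geometric and Poisson distributions over the levels fail.

**Untamed components.** Enlarging the support of a prior can destroy universality.

**Proposition 4.3.** *Let $G$ be $a\to y$, with both variables binary. There is a prior $\Pi_0$ over positive finite-lag TSCMs such that, for every $\varepsilon\in(0,1)$, the CID of $(1-\varepsilon)\Pi_0+\varepsilon\Pi^\star$ is inconsistent when the data are fair coin flips.*

## 5. Conclusion

A simulator that produces only stable, finite-lag, piecewise constant systems can define a causal forecast that is asymptotically correct for every positive stationary system on its graph. What matters is how the prior distributes its mass over complexity levels, and a small admixture is enough to make a tame prior universal.

**Limitations and outlook.** Our results concern the exact Bayesian target and say nothing about the error of a trained network. The prior gives very little mass to high levels, so we make no finite-sample claim for it. The slice graph must be known, and the data must be stationary. For non-identifiable effects we prove concentration on the correct observational forecast, but no limit for the CID. The boundary case $\gamma=1$ remains open, as does the question of whether the doubling of lags and precision is necessary.

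## A. Related Work

### A.1. Causal foundation models

For independent data, Robertson et al. (2025), Balazadeh et al. (2025) and Bellot and Dhir (2026) prove convergence for almost every model drawn from the prior. Melnychuk et al. (2026) study the bias that a prior induces in treatment effect estimates. Temporal models appear in Thumm and Chen (2026), Thumm et al. (2026) and Balik et al. (2026). The closest result to ours is Theorem 3.1 of Thumm et al. (2026). It also describes the limit for non-identifiable effects, under the assumptions recalled in Section 1.

### A.2. Bayesian consistency

Priors that are weakly consistent at every distribution of independent observations go back to Freedman (1963). For dependent data, general theorems impose KL support together with testing or capacity conditions (Shalizi, 2009; Ghosal and van der Vaart, 2017). Al-Najjar and Shmaya (2014) treat arbitrary stationary priors, but obtain convergence only in most periods and for prior-almost every process.

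We take the idea of rapidly decreasing weights on nested models from Diaconis and Freedman (1993), who studied binary regression. Proposition 4.3 follows the pattern of the counterexample of Barron et al. (1999), in which prior components mimic the truth up to a chosen sample size.

### A.3. Universal prediction

Ornstein (1978), Morvai et al. (1997) and Morvai and Weiss (2005) construct non-Bayesian forecasters from past recurrences of the current pattern. Lemma B.4 adapts that idea. For finite alphabets, one can also average a universal code over context lengths (Morvai et al., 1997), but the result is no longer the posterior forecast. No universal code exists for infinite alphabets (Györfi et al., 1994), so that route does not cover our class.

## B. Proofs

### B.1. Three lemmas on a single slice

Let $\mathcal M$ be the set of densities $p_S$ of SCMs on $G$, and let $\mathcal M_+$ contain those that are positive almost everywhere. Let $\mathcal M_k$ contain the densities of SCMs whose mechanisms depend on their observed arguments only through level-$k$ cells, with arbitrary hidden variables. The sets $\mathcal M_k$ increase with $k$ and contain the uniform density.

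**Lemma B.1.**
*(i) Every $p\in\mathcal M_k$ is the density of a level-$k$ SCM.*
*(ii) $\bigcup_k\mathcal M_k$ is dense in $\mathcal M$.*
*(iii) For $p,q\in\mathcal M_k$ and $\eta\in(0,1)$, some $r\in\mathcal M_k$ satisfies $r\ge(1-\eta)^Np+\eta^Nq$.*

*Proof.* (i) We use the argument of Rosset et al. (2018). The density $p$ is the mean, over $u_1$, of a random vector in a simplex of dimension $m_k-1$. By Carathéodory's theorem, $u_1$ can be replaced by a variable with $m_k$ values without changing $p$. Repeat this for each hidden node.

(ii) Average each mechanism over the level-$k$ cells of its observed arguments. The result is again a conditional density, and it converges almost everywhere by martingale convergence. The joint densities of $(z,u)$ then converge in $L^1$ by Scheffé's lemma. So do their marginals.

(iii) Let each hidden node carry independent copies of its variables in the two models. Give observed node $i$ the mechanism $(1-\eta)p_i+\eta q_i$. Expand the product over $i$ and keep the two pure terms. $\square$

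The next lemma extends a familiar argument for convex models (van de Geer, 1993) to the weaker property (iii).

**Lemma B.2.** *There is a function $\omega$, depending only on $N$, with $\omega(\delta)\to0$ as $\delta\to0$ and the following property. Let $p,q\in\mathcal M_k$, and let $\hat p$ be a density that is constant on level-$k$ cells. If*
$$\|\hat p-p\|\le\delta\qquad\text{and}\qquad\int\hat p\log q\ \ge\ \sup_{r\in\mathcal M_k}\int\hat p\log r-\delta,$$
*then $\|q-p\|\le\omega(\delta)$.*

*Proof.* We may assume $\delta<1$. Take $r$ from Lemma B.1(iii) with $\eta=\delta^{1/N}$, and set $q/r=0$ where $r=0$. Then $\sqrt{q/r}\le\delta^{-1/2}$. Since $-\log x\ge2-2\sqrt x$,
$$\delta\ \ge\int\hat p\log\frac rq\ \ge\ 2-2\int\hat p\sqrt{q/r}\ \ge\ 2-2\sqrt\delta-2\int p\sqrt{q/r}.$$
Using $r\ge(1-\eta)^Np$ in the last integral gives
$$\int\sqrt{pq}\ \ge\ (1-\delta^{1/N})^{N/2}\big(1-\sqrt\delta-\delta/2\big).$$
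The right side tends to one, and $\|p-q\|^2\le8\big(1-\int\sqrt{pq}\big)$. $\square$

**Lemma B.3.** *For an identifiable effect there is an $L^1$-continuous map $\Psi$ on $\mathcal M_+$ such that $e_S=\Psi(p_S)$ whenever $p_S\in\mathcal M_+$.*

*Proof.* For a set $C$ of observed nodes, put $Q[C]=\mathbb E_u\prod_{i\in C}p_i$. This is a probability density on the whole slice, and it is positive wherever $p_S$ is. The *districts* of $C$ are its connected components when nodes that share a hidden parent are joined. Three identities hold.

1. If $C'\subseteq C$ contains every parent in $C$ of its members, then $Q[C']$ is obtained from $Q[C]$ by integrating out $z_{C\setminus C'}$.
2. $Q[C]$ is the product of $Q[D]$ over the districts $D$ of $C$.
3. Order $C$ topologically as $v_1,v_2,\dots$ and put $C_i=\{v_1,\dots,v_i\}$. Each district $D$ satisfies $Q[D]=\prod_{v_i\in D}Q[C_i]/Q[C_{i-1}]$.

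The first follows by integrating in reverse topological order, and the second by independence of the hidden variables. The third follows by factorizing each $Q[C_i]$ in the same way and telescoping.

Let $Y^*$ consist of the outcome nodes and their observed ancestors along paths that avoid the treatment. Then $e_S$ is a marginal of $Q[Y^*]$. The effect is identifiable exactly when $Q[Y^*]$ can be obtained from $p_S$ by finitely many applications of identities 1–3 (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006). This defines $\Psi$.

Each operation preserves $L^1$ convergence. Integration is a contraction. Products and ratios of positive functions preserve convergence in measure. Their outputs here are probability densities, so Scheffé's lemma restores convergence in $L^1$. $\square$

### B.2. Recurrences of the current context

Fix $\beta\in(1/\gamma,1)$ and define the deterministic quantities
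$$j=\max\{k:s_k\le T^{1/(2\gamma+2)}\},\qquad J=\max\{k:s_k\le T^\beta\},\qquad t_0=\lceil\log_2T\rceil .$$
Then $j\to\infty$ and $j\le J$. The inequality $s_{k+1}\ge s_k^2$ gives
$$J-j\le1+\log_2(2\gamma+2).\tag{1}$$
Let $d_\ell\le(N+H)m_\ell^{H+1}$ be the number of table entries in a level-$\ell$ SCM. For $\ell\le J$ we have $K_\ell\le t_0$. We also have $m_\ell\le T^{1/K_J}$, so $m_\ell$ and $d_\ell$ are at most $T^{o(1)}$.

Let $I_\ell$ be the set of times $t\in[t_0,T)$ with $c_\ell(t)=c_\ell(T)$, and put $n_\ell=|I_\ell|$. Let $\hat p_\ell$ be the level-$\ell$ histogram density of $(z_t)_{t\in I_\ell}$. We take it to be uniform if $I_\ell$ is empty.

**Lemma B.4.**
*(i) For every stationary process, $P(n_\ell\le M)\le s_\ell(M+1)/(T-t_0)$.*
*(ii) If the process has conditional densities $g_t$, then for every $\delta>0$ there is $k_0$ such that*
$$\limsup_{T\to\infty}\ \max_{k_0\le\ell\le J}P\big(\|\hat p_\ell-g_T\|>\delta\big)\le\delta .$$

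*Proof.* Put $n=T-t_0$ and $I(t)=\{t'\in[t-n,t):c_\ell(t')=c_\ell(t)\}$, so that $I_\ell=I(T)$.

(i) If $t$ is the $i$-th visit to a context during $[1,n]$, then $|I(t)|\ge i-1$. Hence at most $s_\ell(M+1)$ times $t\in[1,n]$ have $|I(t)|\le M$. Take expectations and use stationarity.

(ii) Let $\bar g_t$ be $\mathbb E[g_t\mid c_{k_0}(t)]$ averaged over level-$k_0$ cells, and put $b_t=\|g_t-\bar g_t\|$. Martingale convergence under $P\otimes\nu$ gives $\mathbb Eb_0\to0$ as $k_0\to\infty$. For $\ell\ge k_0$ we have $\bar g_t=\bar g_T$ on $I_\ell$. Put $\lambda=\delta/4$.

*Bias.* Call $t$ *bad* if $\sum_{t'\in I(t)}b_{t'}>\lambda|I(t)|$. Fix a context and number its visits in order. If the $i$-th visit occurs at time $t$, then $I(t)$ consists of the visits $i-|I(t)|,\dots,i-1$.

Select the last bad visit in $[1,n]$, say visit $i$ at time $t$. Discard the $|I(t)|$ visits numbered $i-|I(t)|+1,\dots,i$, and repeat with the remaining bad visits. The selected sets $I(t)$ are disjoint, and their total size is at least the number of bad visits. Summing over contexts shows that $[1,n]$ contains at most $\lambda^{-1}\sum_{t=1-n}^nb_t$ bad times. By stationarity,
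$$P(T\text{ is bad})\le2\,\mathbb Eb_0/\lambda .$$

*Noise.* Fix a context $c$ and a union $B$ of level-$\ell$ cells. Let $n(c)$ count the visits to $c$ in $[t_0,T)$, and let $X$ be the sum of $\mathbf 1\{z_t\in B\}-\int_Bg_t$ over those visits. Whether $t$ is a visit is determined by $z_{<t}$. Hoeffding's lemma therefore gives $\mathbb E\exp(4\lambda X-2\lambda^2n(c))\le1$, and so
$$P\big(X>\lambda n(c),\ n(c)>M\big)\le e^{-2\lambda^2M}.$$
Take $M=T/(s_\ell\log T)\ge T^{1-\beta}/\log T$. A union bound over the $s_\ell2^{m_\ell}$ pairs $(c,B)$ still tends to zero. By (i), so does $P(n_\ell\le M)$. Both limits are uniform in $\ell\le J$.

Outside these events, and if $T$ is not bad, $\int_B(\hat p_\ell-\bar g_T)\le\lambda+\lambda/2$ for every $B$. Thus $\|\hat p_\ell-\bar g_T\|\le3\lambda$. Finally, $P(b_T>\lambda)\le\mathbb Eb_0/\lambda$. Choose $k_0$ with $3\,\mathbb Eb_0/\lambda\le\delta$. $\square$

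### B.3. Proof of Theorem 3.1

The proof has four steps. We write $R$ for a deterministic quantity of size $T^{o(1)}$, which may be enlarged finitely many times.

**Step 1: Bounding the evidence.** Fix a level $\ell\le J$. For each context $c$, define
$$L_c(p)=\prod_{t_0\le t<T,\ c_\ell(t)=c}p(z_t),\qquad L_c^*=\max_{p\in\mathcal M_\ell}L_c(p),\qquad Z_c=\int L_c(p_S)\,\Lambda_\ell(dS).$$
By Lemma B.1(i) and compactness, the maximum is attained by a level-$\ell$ SCM $S^*$.

A flat Dirichlet row of length $v$ dominates $(1-1/T)$ times a given row with probability $T^{-(v-1)}$. Hence $p_S\ge(1-1/T)^{N+H}p_{S^*}$ with probability at least $T^{-d_\ell}$. It follows that
$$Z_c\ge4^{-(N+H)}T^{-d_\ell}L_c^*\ge e^{-R}L_c^*.\tag{2}$$

The likelihood of a level-$\ell$ TSCM with SCMs $(S_c)$ is $h\prod_cL_c(p_{S_c})$, where $h$ is its density for the first $t_0$ observations. This density is an average of products of $t_0$ transition densities. Thus $h\le m_\ell^{t_0}\le e^R$, and $h\ge x^{Nt_0}$ if all table entries are at least $x$.

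Consider the product probability measure $\bigotimes_c(L_c\Lambda_\ell/Z_c)$. By (2), each factor has density at most $e^R$ with respect to $\Lambda_\ell$. Under $\Lambda_\ell$, an entry is below $x$ with probability at most $m_\ell x$. For $x=e^{-R}/(2s_\ell d_\ell m_\ell)$, all entries therefore exceed $x$ with probability at least $1/2$ under the product measure. After enlarging $R$, the marginal likelihood $Z^{(\ell)}$ of level $\ell$ satisfies
$$Z^{(\ell)}\ \ge\ e^{-R}\prod_cZ_c\ \ge\ e^{-(s_\ell+1)R}\prod_cL_c^*.\tag{3}$$

**Step 2: The posterior fits the current context.** For $q\in\mathcal M_\ell$, define the deficiency
$$\Delta_\ell(q)=\max_{r\in\mathcal M_\ell}\int\hat p_\ell\log r-\int\hat p_\ell\log q .$$
At the context $c=c_\ell(T)$ we have $L_c(q)=L_c^*\,e^{-n_\ell\Delta_\ell(q)}$. By (1) and Lemma B.4(i), with probability tending to one,
$$n_\ell\ge T/(s_\ell\log T)\qquad\text{for all }\ell\in[j,J].\tag{4}$$
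Assume (4) and fix $\delta>0$. For a TSCM $\psi$ of level at most $J$, the slice density $g_T^\psi$ is determined by $\mathcal D$. We consider three ranges of levels.

*Levels $k>J$.* The likelihood is at most $m_k^T$. Since $s_k>T^\beta$ and $\beta\gamma>1$, for large $T$ we have $T\log m_k\le s_k^{1/\beta}\log s_k\le s_k^\gamma/2$. These levels therefore contribute $O(\exp(-T^{\beta\gamma}/2))$ to the evidence. By (3) and $L_c^*\ge1$, level one contributes at least $\exp(-T^{o(1)})$. The posterior mass of this range tends to zero.

*Levels $\ell\in(j,J]$.* Condition on the level. The factors $Z_c$ of all other contexts cancel, so (2) and (3) give
$$\Pi^\star\big(\Delta_\ell(g_T^\psi)>\delta\ \big|\ \mathcal D,\ \text{level }\ell\big)\le e^{3R-\delta n_\ell}.$$
This tends to zero because $n_\ell\ge T^{1-\beta}/\log T$.

*Levels $k\le j$.* Such a TSCM uses a single density from $\mathcal M_j$ in each level-$j$ context. If $\Delta_j(g_T^\psi)>\delta$, its likelihood is at most $e^{R-\delta n_j}\prod_cL_c^*$, where the product runs over level-$j$ contexts. The total evidence is at least $w_jZ^{(j)}$. By (3), all these TSCMs together have posterior mass at most
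$$w_j^{-1}\exp\big((s_j+2)R-\delta n_j\big).$$
This tends to zero, since (4) gives
$$\frac{s_j^\gamma+s_jR}{n_j}\le s_j^{\gamma+1}\,T^{-1+o(1)}\le T^{-1/2+o(1)}.$$

We have shown that, with posterior probability tending to one,
$$g_T^\psi\in\mathcal M_\ell\quad\text{and}\quad\Delta_\ell(g_T^\psi)\le\delta\qquad\text{for some }\ell\in[j,J].\tag{5}$$

**Step 3: Concentration on the true forecast.** The law of $g_T$ does not depend on $T$. Lemma B.1(ii) therefore shows that the distance from $g_T$ to $\mathcal M_j$ tends to zero in probability. By Lemma B.4(ii) and the bound (1) on the number of levels,
$$\max_{j\le\ell\le J}\|\hat p_\ell-g_T\|\longrightarrow0\quad\text{in probability.}$$
With probability tending to one, there is thus $p\in\mathcal M_j$ within $\delta$ of $g_T$ and of every $\hat p_\ell$ with $\ell\in[j,J]$. Lemma B.2 turns (5) into $\|g_T^\psi-g_T\|\le\delta+\omega(\delta)$. Since $\delta$ is arbitrary,
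$$\Pi^\star\big(\text{level}\le J,\ \|g_T^\psi-g_T\|<\delta\ \big|\ \mathcal D\big)\longrightarrow1\quad\text{in probability, for every }\delta>0.\tag{6}$$
Stationarity and martingale convergence give $\mathbb E\|g_T-\mathbb E[g_T\mid\mathcal D]\|\to0$. This proves (a).

**Step 4: Convergence of the interventional distribution.** For $p\in\mathcal M_+$, let
$$\Omega(p,\delta)=\sup\big\{\|\Psi(q)-\Psi(p)\|:q\in\mathcal M_+,\ \|q-p\|<\delta\big\}.$$
By Lemma B.3, this is lower semicontinuous in $p$ and decreases to zero with $\delta$. Hence $\mathbb E\,\Omega(g_T,\delta)$, which does not depend on $T$, tends to zero as $\delta\to0$.

Almost all sampled TSCMs are positive, so (6) gives
$$\big\|p_{\Pi^\star}(y_T\mid do(a_T),\mathcal D)-\Psi(g_T)\big\|\le\Omega(g_T,\delta)+o_P(1).$$
The true CID is $\mathbb E[\Psi(g_T)\mid\mathcal D]$. Its expected distance from $\Psi(g_T)$ tends to zero, again by stationarity and martingale convergence. This proves (b). $\square$

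### B.4. Proof of Theorem 3.2

Steps 1 and 2 used only stationarity of the data, so (5) holds. For a complete graph, $\hat p_\ell\in\mathcal M_\ell$. Lemma B.2 with $p=\hat p_\ell$ shows that the posterior concentrates on forecasts within $\omega(\delta)$ of some $\hat p_\ell$ with $\ell\in[j,J]$.

Fix a cell $B$ of any fixed level. Repeat the proof of Lemma B.4(ii) for this one set, with
$$b_t=\big|P(z_t\in B\mid z_{<t})-P(z_t\in B\mid c_{k_0}(t))\big|.$$
Together with (1), it gives $\int_B\hat p_\ell-P(z_T\in B\mid z_{<T})\to0$ in probability, simultaneously for $\ell\in[j,J]$. By martingale convergence we may replace $z_{<T}$ by $\mathcal D$. This proves the theorem for step functions.

At a sufficiently high level, a bounded continuous $f$ is uniformly close to a step function outside a union of boundary cells of arbitrarily small probability. Apply the step-function case both to the approximation and to the indicator of that union. $\square$

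### B.5. Proof of Theorem 4.1

The posterior is a convex combination of the posteriors under $\Pi_0$ and $\Pi^\star$. Theorem 3.1 handles the second.

Fix $\delta>0$. Choose a fixed level $\ell$ large enough that tameness holds with $\eta=\delta$. By Lemmas B.1(ii) and B.4, we can also arrange the following for $\kappa=\delta/s_\ell$. With probability at least $1-3\delta-o(1)$, we have $n_\ell\ge\kappa T$, and some $p\in\mathcal M_\ell$ lies within $\delta$ of both $g_T$ and $\hat p_\ell$. We work on this event. Choose a fixed $k\ge\ell$ at which tameness holds with $\eta=\kappa\delta$.

For $\psi$ sampled from $\Pi_0$, let $q_\psi\in\mathcal M_\ell$ be its dominating density at the context $c_\ell(T)$.

Suppose first that $\Delta_\ell(q_\psi)>3\delta$. Start from the level-$k$ densities that dominate $\psi$. On all contexts that refine $c_\ell(T)$, replace them by a maximizer in the definition of $\Delta_\ell$. Tameness also bounds all transition densities by a constant $C$. The likelihood of $\psi$ is therefore at most
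$$C^{t_0}\,e^{\kappa\delta T}\,e^{\delta n_\ell-3\delta n_\ell}\prod_cL_c^*\ \le\ C^{t_0}e^{-\kappa\delta T}\prod_cL_c^*,$$
where the product runs over level-$k$ contexts. The evidence of the mixture is at least $\varepsilon w_kZ^{(k)}$. By (3), these $\psi$ together have posterior mass at most $e^{-\kappa\delta T+o(T)}$.

For every other $\psi$, Lemma B.2 gives $\|q_\psi-g_T\|\le\delta+\omega(3\delta)$. Domination gives $\|g_T^\psi-q_\psi\|\le2(e^\delta-1)$, whatever the values before time zero. Step 4 now applies, and we let $\delta\to0$. $\square$

### B.6. Proof of Proposition 4.2

The idea is that rare episodes of very low noise push the posterior to a level at which ordinary contexts have never been seen. At a level with lag $K$, the outcome has $2^K$ cells, a slice has $m=2^{K+1}$ cells, and there are $s=2^{K(K+1)}$ contexts.

**Step 1: The process.** Let $k_i=i^2$ and $T_i=\lceil s_{k_i}^\gamma\rceil$. For each $i\ge1$, take an independent switch with period $T_i$ and uniform phase. It is on for $\lceil2^{-i}T_i\rceil$ consecutive steps in each period. The *regime* at time $t$ is the largest $i$ whose switch is on, or zero if there is none. It is finite by the Borel–Cantelli lemma.

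The treatments are independent fair coins. Given the regimes, the outcomes are independent of each other and of the treatments:

- In regime zero, $y_t$ has density $3/2$ on $(0,1/2)$ and $1/2$ elsewhere.
- In regime $i$, it is uniform on the first level-$k_i$ interval with probability $1-T_i^{-2}$, and otherwise uniform on $(0,1)$.

This is a positive stationary TSCM. Its CID always gives $\{y_T<1/2\}$ probability at least $3/4$.

Now let $T=T_i$, $k=k_i$ and $K=K_k$. Put $n_*=\lceil2^{-i}T\rceil$ and $B=2^{K_{k_{i-1}}}$. The constant $B$ bounds the densities of all regimes below $i$, and $2^{-i}K/\log B\to\infty$. With probability tending to one:

- no switch above $i$ is on during $[0,T)$;
- switch $i$ is off during the last $K$ steps;
- all $n_*$ outcomes from regime $i$ lie in the first interval.

Given switches with the first two properties, each of the last $K$ observations falls in a cell prescribed by its past with probability at most $B/m$. The probability that $c_k(T)=c_k(t)$ for some $t\in[K,T)$ is thus at most $TB^K/s_k\to0$. We may assume that the current context is new.

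**Step 2: Levels at least $k$ give the wrong forecast.** Take such a level, with lag $K'$ and $s'\ge T$ contexts. If we omit the density $h$ of the first $\min(K',T)$ observations, the posterior is a product of Dirichlet laws. Under this product, each entry is below $x$ with probability at most $(T+2^{K'})x$. All entries therefore exceed $(s')^{-3}$ with probability at least $1/2$. In that case $h\ge(s')^{-6K'}$, and we always have $h\le s'$.

Restoring $h$ thus lowers the marginal likelihood, and raises any posterior probability, by a factor of at most $\exp(O(K'^3))$.

An outcome row without data is flat Dirichlet. It gives $(0,1/2)$ mass above $0.6$ with probability at most $\exp(-c\,2^{K'})$, for an absolute constant $c>0$. This bound absorbs both the factor above and a union over the $2s'$ rows. The rows used at time $T$ have no data. Uniformly over these levels, the CID therefore gives $\{y_T<1/2\}$ probability at most $0.6+o(1)$.

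**Step 3: Lower levels have vanishing posterior mass.** Their contribution to the evidence is a sub-probability density that is constant on products of level-$(k-1)$ cells. Given the switches, the true density averaged over these cells is at most $B^T2^{Kn_*/2}$. By Markov's inequality, the contribution is at most $TB^T2^{Kn_*/2}$, except with probability $1/T$.

For level $k$, consider a flat Dirichlet row with $v$ cells and $n$ observations. Its marginal density is at least its maximized likelihood divided by $\binom{n+v-1}{n}\le(n+1)^v$. It is also at least $4^{-n}$. For $n\ge v$ this follows from $\binom{n+v-1}{n}\le4^n$. For $n<v$ it holds because every successive predictive density is at least $1/2$.

Apply the first bound to the $2^{K+1}$ outcome rows whose context has all its outcomes in the first interval. These rows contain at least $n_*-2K$ observations in that interval. Bound their maximized likelihood from below using the row that puts half its mass on that interval and spreads the rest uniformly. Apply the second bound to all other rows. Including the weight and the factor from Step 2, we obtain
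$$\log_2\big(w_kZ^{(k)}\big)\ \ge\ K(n_*-2K)-2^{2K+1}\log_2(T+1)-O(T+K^3)\ =\ Kn_*-O(T).$$
The last equality holds because $\log T$ has order $K^2$.

The log-odds of level $k$ against all lower levels are thus at least $Kn_*/2-O(T\log B)$, which tends to infinity. Along the times $T_i$, with probability tending to one, the CID gives $\{y_T<1/2\}$ probability at most $0.6+o(1)$. The true value is at least $3/4$. $\square$

### B.7. Proof of Proposition 4.3

Under $\psi_n$, let the treatments be fair coins and let $y_t=y_{t-n}$ with probability $3/4$. In stationarity, any $n$ consecutive slices are independent and uniform.

Let the data be fair coin flips. Each $\psi_n$, and $\Pi^\star$-almost every TSCM, is ergodic and has different block frequencies from the data. The laws of $\psi_n$ and of the $\Pi^\star$-mixture are therefore singular with respect to the true law. Their likelihood ratios against the truth tend to zero almost surely.

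Choose $n_1<n_2<\cdots$ so that, at time $n_i$, the likelihood ratios of the $\Pi^\star$-mixture and of $\psi_{n_1},\dots,\psi_{n_{i-1}}$ are all at most $4^{-i}$ with probability at least $1-1/i$. Let $\Pi_0$ give mass $2^{-i}$ to $\psi_{n_i}$.

At $T=n_i$, every $\psi_{n_{i'}}$ with $i'\ge i$ has likelihood ratio one. In the limit, half of the posterior lies on $\psi_{n_i}$, which predicts $y_T=y_0$ with probability $3/4$. The other half lies on later components, which predict a fair coin. Along these times, the probability that the CID gives to $\{y_T=y_0\}$ tends to $5/8$ in probability, whereas the true value is $1/2$. $\square$
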